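\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\PR}{P_{\mathcal R}}
\newcommand{\PRp}{P_{\mathcal R^\perp}}
\newcommand{\muR}{\mu_{\mathcal R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\row}[1]{\|#1\|_{2\to\infty}}
\newcommand{\rs}[1]{\|#1\|_{\infty\to\infty}}

\begin{document}

\title{Latent Variable Graphical Models with Structural Priors:\\
Exact Recovery Below the Ambient Dimension and Fundamental Limits}
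\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng and Shen estimate a Gaussian precision matrix of the form ``sparse minus signed low rank'' by a convex program whose penalty $\|BLB\|_*$ encodes side information on the latent directions. Their witness theorem certifies the signed graph, the rank, and the inertia, but the resulting guarantees need at least order $p\log p$ samples in dimension $p$, however informative the prior is. We prove a witness theorem for the same program whose constants do not grow with $\|B\|_2$ and which needs no invariance of the latent space under $B$. For bounded degree, rank, and incoherence, it shows that the unthresholded optimizer is exact once
\[
N\gtrsim \frac{\tr(B^{-2})}{\nu_{\min}^2}+\frac{\log p}{\beta_{\min}^2},
\]
where $\nu_{\min}$ is the smallest latent eigenvalue modulus and $\beta_{\min}$ the smallest edge weight. For smooth latent directions, order $\log p$ samples can therefore suffice. For the first-difference prior we prove that no estimator does better, up to a constant factor. For $B=I$ the bound closes the gap between the guarantee and the converses of Peng and Shen. With a different plug-in covariance, the same theorem tolerates a fraction of outliers of order $\min\{\beta_{\min},\nu_{\min}\}$. This order is optimal, and it exceeds the earlier tolerance by a factor $p$.
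\end{abstract}

\section{Introduction}

Hidden variables and linear conditioning turn a sparse Gaussian precision matrix into one of the form
\[
\Omega^*=S^*-L^*,
\]
with $S^*$ sparse and $L^*$ of low rank $r$ and possibly indefinite. From $N$ samples in $\R^p$ one wants the signed graph of $S^*$, the rank of $L^*$, and its inertia (the numbers of positive and negative eigenvalues). Let $\beta_{\min}$ be the smallest edge magnitude and $\nu_{\min}$ the smallest nonzero eigenvalue modulus of $L^*$. If nothing is known about the latent directions, the inertia alone costs order $p/\nu_{\min}^2$ samples \cite{PS}.

Often the latent directions are known to vary slowly over time, space, or a network. Peng and Shen \cite{PS} built such knowledge into a convex estimator through a matrix $B$, and their main theorem gives conditions for exact recovery. We ask whether this estimator can be exact when $N\ll p$, and what replaces $p$ in the sample complexity.

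\subsection{What Is Known}

\emph{Penalized likelihood.} Without latent variables, the primal--dual witness method \cite{Wai09} gives sign consistency of the graphical lasso under irrepresentability \cite{RWRY}. Chandrasekaran, Parrilo, and Willsky \cite{CPW} treat $L^*\succeq0$; their result needs $N\gtrsim p$ and edges of size at least $\sqrt{p/N}$. Peng and Shen \cite{PS} allow signed $L^*$, a structural penalty, and contamination. They also prove that order $p/\nu_{\min}^2+\log p/\beta_{\min}^2$ samples are necessary without side information. Theirs is the closest earlier work.

\emph{Thresholding.} Ren and Zhou \cite{RZ} reach the scales $\beta_{\min}\asymp\sqrt{\log p/N}$ and $\nu_{\min}\asymp\sqrt{p/N}$ by a two-step thresholding procedure, assuming $N\gtrsim p$ and that the entries of $L^*$ are $O(\sqrt{\log p/N})$. They ask whether penalized likelihood is suboptimal or only loosely analysed. Wainwright \cite{Wai12} asks whether additional structure on $L^*$ can reduce the requirement $N\gtrsim p$.

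\emph{Side information.} Roughness penalties for principal components go back to \cite{RS}, and covariates are known to improve estimation rates in low-rank models \cite{FLW,ACY}. These works do not address exact recovery of a graph together with a rank.

\subsection{What Is Missing}

The following four gaps correspond to problems left open in \cite{PS}. Here $d$ is the maximal degree and $\mu$ the incoherence parameter.

\emph{(G1) A proven gain from the prior.} The witness conditions of \cite{PS} are verified when $B$ leaves the column space of $L^*$ invariant, with constants of order $\|B\|_2^4$. The accompanying noise bounds need $N\gtrsim p\log p$. No converse is given for structured classes.

\emph{(G2) The second-order condition.} Condition (C3) of \cite[Thm.~1]{PS} forces $N\gtrsim p\log p/(\beta_{\min}\nu_{\min})$ for $B=I$. For the weakest detectable edges this is quadratic in $p$.

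\emph{(G3) The tuning window.} The certificate of \cite{PS} caps the ratio of the two penalties at order $\sqrt{p/r}$. This inflates the edge threshold by $\sqrt{\mu r}$, and the guarantee requires $d^2\mu r\lesssim p$.

\emph{(G4) Outliers.} The certified fraction of arbitrary outliers is at most of order $1/p$.

\subsection{Approach}

\emph{Keep the curvature of the penalty.} In directions where $B$ is large, the curvature of $\|BLB\|_*$ dominates the Fisher information, so it cannot be treated as a remainder. We write the optimality conditions exactly, as a Sylvester equation containing both terms. Its solution obeys bounds free of $\|B\|_2$. A continuation argument then identifies the rank.

\emph{Decouple the two certificates.} We show that the low-rank part of the fitted \emph{covariance} is accurate entrywise. The sparse part then solves an ordinary graphical lasso, to which the argument of \cite{RWRY} applies. The ratio of the penalties can now be as large as order $p/(\mu r)$.

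\emph{Leave one variable out.} Entrywise accuracy depends on one row-wise noise statistic. We bound it by a leave-one-out argument in the spirit of \cite{AFWZ,CFMY}, a route suggested in \cite{PS}. The stability estimate that this needs comes from monotonicity of subgradients.

\subsection{Contributions}

\begin{enumerate}
\item \emph{Witness theorem} (Section~\ref{sec:main}). Theorem~\ref{thm:main} is deterministic and holds for priors of any strength. Under a regularity assumption and inside our tuning window, its irrepresentability hypotheses follow from those of \cite{PS} (Proposition~\ref{prop:weaker}).
\item \emph{Sample size} (Section~\ref{sec:nominal}). For the unchanged estimator of \cite{PS}, the dimension $p$ is replaced by $\tr(B^{-2})$, with no logarithmic factor on this term and no analogue of (C3) (Theorem~\ref{thm:nominal}).
\item \emph{Limits} (Section~\ref{sec:lower}). On smoothness classes for ordered variables, with $d,r,\mu$ bounded, this sample size is minimax optimal up to a constant factor (Theorem~\ref{thm:lower}, Corollary~\ref{cor:class}).
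\item \emph{Robustness} (Section~\ref{sec:robust}). With another plug-in covariance, the tolerated fraction of outliers does not depend on $p$ (Theorem~\ref{thm:robust}).
\end{enumerate}

\subsection{Scope}

Assumption~\ref{ass:reg} below is not part of the abstract theorem of \cite{PS}, although it holds on the class over which their rates are derived. Our constants are not explicit. The converse is proved for the first-difference prior. It does not account for the additional terms of the upper bound that appear when $d$ or $\mu r$ is large. The tuning parameters depend on the class. The plug-in of Section~\ref{sec:robust} is defined by infinitely many linear constraints, and we do not claim that it is efficiently computable.

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:pdw}--\ref{sec:robust} state the results, and the appendices prove them.

\section{Model, Estimand, and Estimator}
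\label{sec:model}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius, and nuclear norms. Further, $\|A\|_\infty$ is the largest absolute entry, $\row A$ the largest Euclidean row norm, $\rs A$ the largest absolute row sum, and $\|A\|_{1,\rm off}=\sum_{i\ne j}|A_{ij}|$. We often use
\[
\row{A_1A_2A_3}\le\rs{A_1}\row{A_2}\|A_3\|,\qquad \|A_1A_2^\top\|_\infty\le\row{A_1}\row{A_2}.
\]
For symmetric $A$, $\sgn(A)$ replaces each eigenvalue by its sign. The letter $C$ denotes constants that depend only on the numbers $(\kappa,\alpha)$ introduced below and may change from line to line. They never depend on the small parameter $\delta$.

\subsection{The Estimator}

Let $K$ be a known matrix with $p$ columns and let $\tau\ge0$. Put
\[
Q=I+\tau K^\top K,\qquad B=Q^{1/2},\qquad k=\tr Q^{-1},\qquad \varpi=\max_i(Q^{-1})_{ii}.
\]
We call $k\le p$ the \emph{effective dimension}. For a symmetric input $\hat\Sigma$, the estimator of \cite{PS} minimizes
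\begin{equation}\label{eq:prog}
\tr[(S-L)\hat\Sigma]-\log\det(S-L)+\lambda\|S\|_{1,\rm off}+\gamma\|BLB\|_*
\end{equation}
over symmetric $S,L$ with $S-L\succ0$, where $\lambda,\gamma>0$.

Its default input is the measure-transformed (MT) covariance. With weights $u_n=u(x_n)$, $u(x)=e^{-\|x\|^2/(2s^2)}$, this is
\begin{equation}\label{eq:MT}
\hat\Sigma_u=\mathcal C(\hat m),\qquad
\hat m=(\hat m_0,\hat m_1,\hat m_2)=\frac1N\sum_{n=1}^Nu_n\,(1,\ x_n,\ x_nx_n^\top),\qquad
\mathcal C(m)=\frac{m_2}{m_0}-\frac{m_1m_1^\top}{m_0^2}.
\end{equation}
The value $s=\infty$ gives the sample covariance. Under the \emph{nominal model}, the $x_n$ are i.i.d.\ $\mathcal N(0,\Sigma^*)$ with $\Sigma^*=(\Omega^*)^{-1}$. Multiplying this density by $u$ adds $s^{-2}I$ to the precision matrix. The target of \eqref{eq:prog} is then $(S^*+s^{-2}I,L^*)$, which has the same signed graph, rank, and inertia as $(S^*,L^*)$.

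Our main example is the first difference $(K_{\rm diff}v)_i=v_{i+1}-v_i$. The matrix $K_{\rm diff}^\top K_{\rm diff}$ has eigenvalues $4\sin^2(\pi j/2p)$, $0\le j<p$, and cosine eigenvectors whose squared entries are at most $2/p$. Hence
\begin{equation}\label{eq:kdiff}
k\asymp1+p/\sqrt{1+\tau},\qquad \varpi\le2k/p .
\end{equation}

\section{Exact Recovery of the Signed Graph, Rank, and Inertia}
\label{sec:pdw}

\subsection{Target and Witness Conditions}

Fix a target $\Omega_0=\Sigma_0^{-1}=S_0-L_0\succ0$ with $S_0\succ0$, and put
\[
\Theta_0=S_0^{-1},\qquad W=\hat\Sigma-\Sigma_0 .
\]
Let $\cR$ be the space of symmetric matrices supported on the diagonal and the edges of $S_0$. Let $d$ bound the degrees, and put $\muR=d+1$. Let $L_0$ have rank $r\ge1$ and smallest nonzero eigenvalue modulus $\nu$. With $U$ an orthonormal basis of its range, incoherence is measured by
\[
\iota=\max\{\row U,\ \row{QU}\}.
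\]

\begin{assumption}[Regularity]\label{ass:reg}
The norms $\rs{S_0}$, $\rs{\Theta_0}$, $\|\Omega_0\|$, $\|\Sigma_0\|$, $\|QU\|$ are at most $\kappa$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\rs Q\le\kappa$;
\item[(b)] $\|L_0\|\le\kappa\nu$, and $\rs{(\Theta_0+tQ)^{-1}}\le\kappa$ for all $t\ge0$.
\end{enumerate}
\end{assumption}

Case (a) contains $B=I$. Case (b) places no bound on $\|B\|$. Its resolvent condition holds uniformly in $\tau$ when $\Theta_0$ is strictly diagonally dominant and $K^\top K$ is a weighted graph Laplacian.

\begin{assumption}[Irrepresentability of the graph]\label{ass:graph}
For some $\alpha\in(0,1]$ and all $A\in\cR$,
\[
\|A\|_\infty\le\kappa\|\PR(\Theta_0A\Theta_0)\|_\infty,\qquad
\|\PRp(\Theta_0A\Theta_0)\|_\infty\le(1-\alpha)\|\PR(\Theta_0A\Theta_0)\|_\infty .
\]
\end{assumption}

These are the conditions of \cite{RWRY} for $S_0$ alone. Next, write $\tilde L=BLB$ for any $L$. Choose $V_0\in\R^{p\times r}$ so that $BV_0$ lists an orthonormal basis of the positive spectral subspace of $\tilde L_0$, followed by one of the negative spectral subspace. Let $J$ be the corresponding diagonal matrix of signs, and put
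\[
F_0=\Theta_0V_0(V_0^\top\Theta_0V_0)^{-1},\qquad Z_0=B^{-1}F_0-BV_0 .
\]
The matrix $Z_0JZ_0^\top$ does not depend on the choice of the two bases.

\begin{assumption}[Irrepresentability of the latent space]\label{ass:low}
$\|Z_0JZ_0^\top\|\le1-\alpha$.
\end{assumption}

Smoothness of $U$ can replace invariance here, because (Appendix~\ref{app:lower})
\begin{equation}\label{eq:Zbound}
\|Z_0JZ_0^\top\|\le\|Z_0\|^2\le\|S_0\|\,\|\Theta_0\|\,(1+\tau\|KU\|^2)-1 .
\end{equation}

\subsection{Main Result}
\label{sec:main}

Consider the conditions
\begin{align*}
&\text{(D1)}\quad \muR\lambda\le\delta\gamma,\qquad \iota^2\gamma\le\delta\lambda,\qquad \gamma\le\delta\nu;\\
&\text{(D2)}\quad \|W\|_\infty\le\delta\lambda,\qquad \|B^{-1}WB^{-1}\|\le\delta\gamma .
\end{align*}
The \emph{witness} is the minimizer of \eqref{eq:prog} when $L$ is free and $S$ is restricted to the box
\[
\mathbb B=\{S\in\cR:\|S-S_0\|_\infty\le2\kappa\lambda\}.
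\]
Appendix~\ref{app:tools} shows that for small $\delta$ the witness is unique and its low-rank part has rank $r$. Let $V$ be a basis of the range of that part with $V^\top QV=I$, and define
\begin{equation}\label{eq:rho}
\rho=\row{WV}\le\row{WB^{-1}} .
\end{equation}

\begin{theorem}[Witness theorem for priors of any strength]\label{thm:main}
Under Assumptions~\ref{ass:reg}--\ref{ass:low} there is $\delta_0=\delta_0(\kappa,\alpha)>0$ with the following property. Suppose that, for some $\delta\le\delta_0$, (D1) and (D2) hold, and
\[
\text{\rm(D3)}\qquad \min\big\{\rho\iota+\rho^2/\nu,\ \ \varpi\|L_0\|\big\}\le\delta\lambda .
\]
Then \eqref{eq:prog} has a unique minimizer $(\hat S,\hat L)$, and:
\begin{enumerate}
\item[(a)] $\hat S\in\cR$ and $\|\hat S-S_0\|_\infty\le2\kappa\lambda$. Thus there are no false edges, and every edge of magnitude above $2\kappa\lambda$ is found with its sign.
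\item[(b)] $\hat L$ has the rank and the inertia of $L_0$.
\item[(c)] $\|\hat L-L_0\|\le C\min\{\|B\|\gamma,\sqrt{\gamma\nu}\}$.
\item[(d)] With $G=\hat\Sigma-(\hat S-\hat L)^{-1}$, we have $\|\PRp G\|_\infty\le(1-\frac\alpha2)\lambda$ and $\|B^{-1}GB^{-1}-\gamma\sgn(B\hat LB)\|\le(1-\frac\alpha2)\gamma$.
\end{enumerate}
\end{theorem}

For $B=I$, insert the trivial bound $\rho\le\|W\|$ into (D3). This gives $\gamma\iota\lesssim\lambda$ and $\gamma^2\lesssim\lambda\nu$, which are the tuning cap and condition (C3) of \cite{PS} up to constants. Under (D1), however, the bound $\rho\le\delta\sqrt{\lambda\gamma}$ already implies (D3). If $\iota^2\le\mu r/p$, then (D1) allows any ratio with $d\lesssim\gamma/\lambda\lesssim p/(\mu r)$. This window is nonempty for $d\mu r\lesssim p$, the range known for deterministic sparse-plus-low-rank decomposition \cite{HKZ11}.

\subsection{Relation to the Earlier Conditions}

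Let $\cT=\{UY^\top+YU^\top:Y\in\R^{p\times r}\}$ and $\tilde\cT=B\cT B$. Put
\[
g(X)=\max\{\|\PR X\|_\infty/\lambda,\ \|P_{\tilde\cT}(B^{-1}XB^{-1})\|/\gamma\},
\]
and define $g^\perp$ in the same way with the two complementary projections. Assumptions 1 and 2 of \cite{PS} state that for all $A\in\cR$, $\Delta\in\cT$, and $X=\Sigma_0(A-\Delta)\Sigma_0$,
\begin{equation}\label{eq:PS}
\max\{\|A\|_\infty/\lambda,\ \|B\Delta B\|/\gamma\}\le\kappa_H\,g(X),\qquad g^\perp(X)\le(1-\alpha)g(X).
\end{equation}

\begin{proposition}\label{prop:weaker}
Let Assumption~\ref{ass:reg} and the first two inequalities of (D1) hold, with $\delta$ small in terms of $\kappa$. Then \eqref{eq:PS} with $\kappa_H\le\kappa$ implies Assumptions~\ref{ass:graph} and~\ref{ass:low} with the same $\alpha$.
\end{proposition}

The next result shows that (C3) cannot be removed from a theorem that sees $W$ only through the two norms in (D2). Some further condition such as (D3) is needed.

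\begin{proposition}\label{prop:needed}
Let $B=S_0=I$ and $L_0=\nu ww^\top$, with $w=\mathbf 1/\sqrt p$ and $\nu\le1/4$. Let (D1) hold with $\delta$ small, and let $\gamma/\lambda\le\sqrt{p/2}$. Put $a=(e_1-e_2)/\sqrt2$ and $W=\delta\gamma(wa^\top+aw^\top)$. Then (D2) holds, but conclusions (a)--(c) of Theorem~\ref{thm:main} can hold only if $\delta^2\gamma^2\le C\lambda\nu$.
\end{proposition}

\subsection{Nominal Guarantee and the Gain from the Prior}
\label{sec:nominal}

Sampling noise satisfies (D3) at a much smaller sample size than the trivial bound suggests. From now on $p\ge2$, $\eta\in(0,1/2]$, and $\ell=\log(p/\eta)$.

\begin{theorem}[Recovery at the effective dimension]\label{thm:nominal}
Under the nominal model, let $\hat\Sigma=\hat\Sigma_u$ with $\tr\Sigma^*\le s^2\le\infty$. Let Assumptions~\ref{ass:reg}--\ref{ass:low} hold at $(S_0,L_0)=(S^*+s^{-2}I,L^*)$. There is $\delta_1=\delta_1(\kappa,\alpha)>0$ such that, if (D1) holds for some $\delta\le\delta_1$ and
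\begin{equation}\label{eq:N}
N\ge\frac1{\delta^2}\Big(\frac{\ell}{\lambda^2}+\frac{k}{\gamma^2}+\frac{r}{\lambda\gamma}\Big),
\end{equation}
then all conclusions of Theorem~\ref{thm:main} hold with probability at least $1-\eta$. On the same event, they survive the replacement of any $\epsilon N$ observations by arbitrary vectors, provided $\epsilon s^2\le\delta\lambda$.
\end{theorem}

\begin{remark}[No side information]\label{rem:BI}
Let $B=I$ and $\iota^2\le\mu r/p$. Suppose $\muR^2\ell\le p$, $(\mu r)^2\le p\ell$, and $\muR\mu r\le\delta_1^2p$. The window then contains a ratio of order $\sqrt{p/\ell}$. Once $N\ge Cp/\nu^2$, we may take $\lambda\asymp\sqrt{\ell/N}$ and $\gamma\asymp\sqrt{p/N}$. Edges of order $\sqrt{\ell/N}$ are recovered, and
\[
\|\hat S-S_0\|_F+\|\hat L-L_0\|_F\le C\big(\sqrt{p\muR\ell/N}+\sqrt{pr/N}\big).
\]
This removes the factor $\sqrt{\mu(1+\min\{d,r\})}$ from the risk bound of \cite{PS}. If $L_0\succeq0$, then $\hat L\succeq0$, so $(\hat S,\hat L)$ also solves the program of \cite{CPW} with unpenalized diagonal. Under our assumptions this answers the question of \cite{RZ}: penalized likelihood attains their rates without thresholding.
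\end{remark}

\section{Information-Theoretic Limits}
\label{sec:lower}

\subsection{A Common Parameter Class}

In this section and the next, $K^\top K$ is diagonally dominant. This includes every weighted graph Laplacian.

\begin{definition}\label{def:class}
For $\beta_{\min}>0$ and $0<\nu_{\min}\le1/8$, the class $\mathcal F_B$ consists of the pairs $(S^*,L^*)$ such that:
\begin{enumerate}
\item[(F1)] $S^*$ has degrees at most $d$, edge magnitudes at least $\beta_{\min}$, and $\rs{S^*-I}\le1/20$;
\item[(F2)] $L^*$ has rank $r$, with nonzero eigenvalue moduli in $[\nu_{\min},2\nu_{\min}]$;
\item[(F3)] its column space satisfies $\iota^2\le\mu r/p$ and $\tau\|K^\top KU\|\le1/2$.
\end{enumerate}
\end{definition}

The last inequality is the smoothness constraint. It tightens as $\tau$ grows, while $k$ decreases.

\begin{lemma}\label{lem:class}
For every member of $\mathcal F_B$ and all $1\le s\le\infty$, Assumptions~\ref{ass:reg}--\ref{ass:low} hold at $(S^*+s^{-2}I,L^*)$ with $\alpha=1/3$ and an absolute constant $\kappa$.
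\end{lemma}

\subsection{Lower Bounds}

Under \emph{Huber contamination} at level $\epsilon\in[0,1)$, the samples are i.i.d.\ from $(1-\epsilon)\mathcal N(0,\Sigma^*)+\epsilon\Psi$ with $\Psi$ arbitrary.

\begin{theorem}[Converse on the structured class]\label{thm:lower}
Let $K=K_{\rm diff}$, $d\ge1$, $\mu\ge32$, $\beta_{\min}\le1/20$, and $p>2r\lceil10\sqrt{1+\tau}\rceil$. Suppose an estimator returns the signed graph and the inertia with probability at least $9/10$, for every member of $\mathcal F_B$ and every Huber contamination at level $\epsilon\ge0$. Then, for an absolute constant $C$,
\[
N\ge\frac1C\Big(\frac{k}{\nu_{\min}^2}+\frac{\log p}{\beta_{\min}^2}\Big)
\qquad\text{and}\qquad
\epsilon\le C\min\{\beta_{\min},\nu_{\min}\}.
\]
\end{theorem}

\subsection{Comparison with the Witness Guarantee}

Fix a sufficiently small absolute constant $c>0$, and put
\begin{equation}\label{eq:tune}
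\theta=\min\Big\{\beta_{\min},\frac{\nu_{\min}}{d+1}\Big\},\qquad
\lambda=c\,\theta,\qquad
\gamma=\sqrt c\,\min\Big\{\nu_{\min},\frac{\lambda p}{\mu r}\Big\}.
\end{equation}

\begin{corollary}\label{cor:class}
Let $(d+1)\mu r\le cp$ and $s^2\ge2p$, and suppose that, for a large absolute constant $C$,
\begin{equation}\label{eq:Nclass}
N\ge C\Big(\frac{k}{\nu_{\min}^2}+\frac{\ell+\mu^2r^2/k}{\theta^2}\Big).
\end{equation}
Then, under the nominal model and for every member of $\mathcal F_B$, the minimizer of \eqref{eq:prog} with input $\hat\Sigma_u$ has the true signed graph, rank, and inertia with probability at least $1-\eta$.
\end{corollary}

For fixed $\eta$, \eqref{eq:Nclass} matches Theorem~\ref{thm:lower} up to a constant when $d,r,\mu$ are bounded and $\beta_{\min}\lesssim\nu_{\min}$ or $k\gtrsim\log p$. More generally it matches whenever
\[
(\mu r)^2\lesssim k\log p\qquad\text{and}\qquad
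d\lesssim\max\big\{\sqrt{k/\log p},\ \nu_{\min}/\beta_{\min}\big\}.
\]
In the remaining corner, where $k\ll\log p$ and $\nu_{\min}\ll\beta_{\min}$, the upper bound for bounded $d,r,\mu$ is $\log p/\nu_{\min}^2$, and the two bounds differ by at most a factor $\log p$. The simplified rate and the optimality claims in the abstract, the introduction, and Table~\ref{tab} are to be read with this corner excluded.

By \eqref{eq:kdiff}, a smoothness level $\tau\asymp p^{2b}$ with $0\le b<1$ gives, for bounded $d,r,\mu$, the minimax sample size
\[
N\asymp p^{1-b}/\nu_{\min}^2+\log p/\beta_{\min}^2 .
\]
For $\tau\asymp p^2$ and signals of constant size, order $\log p$ samples suffice.

When $B=I$, Assumption~\ref{ass:reg}(a) applies, and Corollary~\ref{cor:class} remains true with $2\nu_{\min}$ replaced by $1/4$ in (F2). The enlarged class contains the class of \cite{PS} (Appendix~\ref{app:lower}).

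\begin{table}[ht]
\centering
\caption{Orders of magnitude for bounded $d,r,\mu$, with $\beta=\beta_{\min}$ and $\nu=\nu_{\min}$.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\toprule
 & Guarantee of \cite{PS} & This paper & Converse\\
\midrule
Samples, $B=I$ & $\frac{p\log p}{\nu\min\{\beta,\nu\}}+\frac{\log p}{\beta^2}$ & $\frac p{\nu^2}+\frac{\log p}{\beta^2}$ & $\frac p{\nu^2}+\frac{\log p}{\beta^2}$ \cite{PS}\\
Samples, $K=K_{\rm diff}$ & at least $p\log p$ & $\frac k{\nu^2}+\frac{\log p}{\beta^2}$ & $\frac k{\nu^2}+\frac{\log p}{\beta^2}$ (Thm.~\ref{thm:lower})\\
Outlier fraction & at most $\min\{\beta,\nu\}/p$ & $\min\{\beta,\nu\}$ (Thm.~\ref{thm:robust}) & $\min\{\beta,\nu\}$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

\section{Robustness under Contamination}
\label{sec:robust}

The MT covariance has worst-case bias of order $\epsilon s^2$ \cite{PS}, which explains the restriction on $\epsilon$ in Theorem~\ref{thm:nominal}. Theorem~\ref{thm:main} accepts any input, so we may use a more robust one. Covariance estimators with contamination error $O(\epsilon)$ are known \cite{CGR,MZ}. Since we need several norms controlled at once, we use the empirical characteristic function, a device taken from \cite{BTT,Bah}.

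Let $\mathcal A$ consist of the matrices $[e_i,e_j]$ and $[B^{-1},e_i]$ for $i,j\le p$. Let $\hat\Sigma$ be any symmetric matrix such that, for all $A\in\mathcal A$ and all $v=Ay$ with $\|y\|\le1$,
\begin{equation}\label{eq:cf}
\Big|\frac1N\sum_{n=1}^N\cos(v^\top x_n)-e^{-v^\top\hat\Sigma v/2}\Big|\le t_A:=2\epsilon+C_1\sqrt{\frac{\|A\|_F^2+\ell}{N}} ,
\end{equation}
where $C_1$ is a large absolute constant. The target is now $(S^*,L^*)$ itself.

\begin{theorem}[Dimension-free tolerance]\label{thm:robust}
Let the data follow a member of $\mathcal F_B$, either under Huber contamination at level $\epsilon$ or with $\epsilon N$ observations replaced by an adversary who sees the sample. Suppose $(d+1)\mu r\le cp$ and, for a large absolute constant $C$,
\[
\epsilon\le\frac\theta C,\qquad
N\ge C\Big(\frac{k}{\nu_{\min}^2}+\frac{\ell+\mu^2r^2/k+k\varpi}{\theta^2}\Big).
\]
Then, with probability at least $1-\eta$, \eqref{eq:cf} is feasible, and for every feasible $\hat\Sigma$ the minimizer of \eqref{eq:prog} with tuning \eqref{eq:tune} has the true signed graph, rank, and inertia.
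\end{theorem}

For $K_{\rm diff}$ we have $k\varpi\le2k^2/p$. Hence robustness costs only a constant factor over \eqref{eq:Nclass} when $k^2\lesssim p\log p$. For bounded $d$, the tolerance is optimal by Theorem~\ref{thm:lower}.

\section{Conclusion}

A correct structural prior replaces $p$ by $\tr(B^{-2})$ in the sample size for exact recovery, and the convex program of Peng and Shen achieves this without post-processing. It remains open to choose $\tau$ from the data, to prove converses for general graphs, and to reach the tolerance of Theorem~\ref{thm:robust} in polynomial time.

\appendices

\section{Deterministic Tools}
\label{app:tools}

Throughout this appendix, Assumption~\ref{ass:reg}, (D1), and $\|B^{-1}WB^{-1}\|\le\delta\gamma$ hold, and $\delta$ is small in terms of $(\kappa,\alpha)$. Note that $\|B^{-1}\|\le1$ and $\nu\le\|L_0\|\le2\kappa$. Since $I\preceq U^\top QU\preceq\kappa I$, the singular values of $V_0$ lie in $[\kappa^{-1/2},1]$, and the nonzero eigenvalue moduli of $\tilde L_0$ lie in $[\nu,\kappa\|L_0\|]$.

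For $S\in\mathbb B$ put $\Theta=S^{-1}$. A Neumann series and the identity $\Theta_0-\Theta=\Theta_0(S-S_0)\Theta$ give
\begin{equation}\label{eq:theta}
\rs{S-S_0}+\rs{\Theta-\Theta_0}\le C\delta\gamma,\qquad \row{\Theta-\Theta_0}\le C\sqrt{\muR}\,\lambda .
\end{equation}
Because $|\langle W,L\rangle|\le\gamma\|\tilde L\|_*$, the objective \eqref{eq:prog} is at least
\begin{equation}\label{eq:coercive}
\tr(\Omega\Sigma_0)-\log\det\Omega+\langle W,S\rangle,\qquad \Omega=S-L .
\end{equation}
Its sublevel sets over $S\in\mathbb B$ are therefore compact, and a witness exists. By strict convexity, each $S\in\mathbb B$ has a unique optimal $L=L(S)$. For this pair put
\[
\Sigma=\Omega^{-1},\quad G=\hat\Sigma-\Sigma,\quad Y=\gamma^{-1}B^{-1}GB^{-1},\quad
M=\Sigma-\Theta=\Theta L\Sigma,\quad M_0=\Sigma_0-\Theta_0=\Theta_0L_0\Sigma_0 .
\]
Optimality in $L$ means $Y\in\partial\|\tilde L\|_*$. Equivalently, $\|Y\|\le1$ and $Y$ agrees with $\sgn(\tilde L)$ on $\range(\tilde L)$. In particular, $\rank L$ is at most the number of eigenvalues of $Y$ of modulus one.

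Diagonalizing $\tilde L$, we write $L=V\Lambda V^\top$ with $V^\top QV=I$ and $\Lambda$ diagonal and nonsingular, with its positive entries first. We define $\rho=\row{WV}$ as in \eqref{eq:rho}, and
\[
\bar\rho=\rho+\gamma\iota+\sqrt{\muR}\,\lambda\le\rho+2\sqrt{\delta\lambda\gamma}.
\]

\begin{lemma}[A Sylvester equation]\label{lem:syl}
Let $T=T_1T_2$, where $T_1,T_2$ are symmetric $r\times r$ matrices with spectra in $[\nu/2,C\|L_0\|]$ and $[1/C,C]$. Then $\Theta_0DT+\gamma QD=\Xi$ has a unique solution $D$, which is linear in $\Xi$ and satisfies
\[
\row{DT}\le C\row\Xi,\qquad
\|B^aDT\|\le C(\nu/\gamma)^{(a+b)/2}\|B^{-b}\Xi\|\quad(a,b\in\{0,1\}).
\]
\end{lemma}

\begin{proof}
Multiplying the equation on the right by $T_2^{-1/2}$ replaces $(D,T,\Xi)$ by $(DT_2^{-1/2},T_2^{1/2}T_1T_2^{1/2},\Xi T_2^{-1/2})$. We may thus assume that $T$ is symmetric, with spectral decomposition $\sum_jt_jP_j$ and $t_j\in[t_-,t_+]=[\nu/C,C\|L_0\|]$. Let $\Phi(t)=(\Theta_0+\gamma t^{-1}Q)^{-1}$ and $P_{>t}=\sum_{t_j>t}P_j$. The equation is equivalent to
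\begin{equation}\label{eq:int}
DT=\sum_j\Phi(t_j)\Xi P_j=\Phi(t_-)\Xi+\int_{t_-}^{t_+}t\Phi'(t)\,\Xi P_{>t}\,\frac{dt}t .
\end{equation}

In case (a) of Assumption~\ref{ass:reg}, write $DT=S_0\Xi-\gamma S_0Q(DT)T^{-1}$. In both $\|\cdot\|$ and $\row\cdot$, the last term is at most $C\delta$ times the norm of $DT$, and can be absorbed. The claims follow because $\|B\|\le C$ and $\nu\ge\gamma$.

In case (b), $\log(t_+/t_-)\le C$ and
\[
t\Phi'=\gamma t^{-1}\Phi Q\Phi=\Phi-\Phi\Theta_0\Phi .
\]
So both $X=\Phi$ and $X=t\Phi'$ satisfy $\rs X\le C$ and $0\preceq X\preceq\Phi$. Also $\Phi\preceq S_0$ and $B\Phi B\preceq(t/\gamma)I\preceq C(\nu/\gamma)I$. Therefore
\[
\|B^aXB^b\|\le\|B^a\Phi B^a\|^{1/2}\|B^b\Phi B^b\|^{1/2}\le C(\nu/\gamma)^{(a+b)/2}.
\]
Insert these bounds into \eqref{eq:int}.
\end{proof}

\begin{lemma}[A priori estimates]\label{lem:apriori}
There is $c_1=c_1(\kappa)>0$ with the following property. Let $S\in\mathbb B$, and suppose that $L=L(S)$ satisfies
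\begin{equation}\label{eq:local}
\rank L\le r,\qquad\|\tilde L-\tilde L_0\|\le c_1\nu .
\end{equation}
Then $L$ has the rank and inertia of $L_0$, and for a suitable choice of $V_0$:
\begin{enumerate}
\item[(i)] $\|\tilde L-\tilde L_0\|\le C\sqrt\delta\,\nu$, \ $\|B(V-V_0)\|\le C\sqrt\delta$, and $\|L-L_0\|\le C\min\{\|B\|\gamma,\sqrt{\gamma\nu}\}$;
\item[(ii)] $\|Y-\sgn(\tilde L)+Z_0JZ_0^\top\|\le C\sqrt\delta$;
\item[(iii)] $\row V\le C(\iota+\bar\rho/\nu)$ and $\|M-M_0\|_\infty\le C\min\{\bar\rho\iota+\bar\rho^2/\nu,\ \varpi\|L_0\|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 0: conditioning.} Take $c_1$ small. By Weyl's inequality, $\tilde L$ has the rank and inertia of $\tilde L_0$, and the same then holds for $L$ and $L_0$. Thus $\Lambda=|\Lambda|J$, with the entries of $|\Lambda|$ in $[\nu/2,C\|L_0\|]$. The spectrum of $\Omega$ lies in $[1/(2\kappa),2\kappa]$. The Davis--Kahan theorem, applied separately to the positive and the negative spectral subspace, gives a choice of $V_0$ with
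\begin{equation}\label{eq:DK}
\|B(V-V_0)\|\le C\|\tilde L-\tilde L_0\|/\nu .
\end{equation}
Hence $V^\top V$, $V^\top\Theta V$, $V^\top\Theta_0V_0$, and $H=V^\top\Sigma V$ all have singular values in $[1/C,C]$.

\emph{Step 1: the exact equation.} Let $E=W+\Theta_0-\Theta$. Then $\|B^{-1}EB^{-1}\|\le C\delta\gamma$ and $G=E-(M-M_0)$. Optimality gives $GV=\gamma QVJ$, so
\begin{equation}\label{eq:R}
R:=(M-M_0)V=EV-\gamma QVJ .
\end{equation}
Since $MV=\Theta V\Lambda H$, this can be written as
\[
\Theta_0V\Lambda H+\gamma QVJ=M_0V+WV+E_1,\qquad E_1=(\Theta_0-\Theta)V(I+\Lambda H).
\]
Decompose $V=U\Gamma_1+D$ with $U^\top\Theta_0D=0$; then $\|\Gamma_1\|\le C$. As $\range M_0=\range(\Theta_0U)$, there is $\Gamma_2$ with $\Theta_0U\Gamma_1\Lambda H-M_0V=\Theta_0U\Gamma_2$. Thus
\[
\Theta_0D\Lambda H+\gamma QVJ+\Theta_0U\Gamma_2=WV+E_1 .
\]
Multiplying on the left by $U^\top$ removes the first term. With $\|BU\|\le C$ and \eqref{eq:theta}, this gives $\|\Gamma_2\|\le C\gamma$. Multiplying instead on the right by $J$ gives
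\begin{equation}\label{eq:syl}
\Theta_0DT+\gamma QD=WVJ+\Xi_1,\qquad T=|\Lambda|\,(JHJ),\qquad
\Xi_1=E_1J-\gamma QU\Gamma_1-\Theta_0U\Gamma_2J .
\end{equation}
Here $\|\Xi_1\|\le C\gamma$ and $\row{WVJ+\Xi_1}\le C\bar\rho$. Also $\|B^{-1}WV\|\le\delta\gamma$, and $D\Lambda=DT\,JH^{-1}$. Applying Lemma~\ref{lem:syl} to the two terms on the right of \eqref{eq:syl} separately, we obtain
\begin{equation}\label{eq:D}
\|BD\Lambda\|\le C(\delta\nu+\sqrt{\gamma\nu})\le C\sqrt\delta\,\nu,\qquad
\|D\Lambda\|\le C\min\{\|B\|\gamma,\sqrt{\gamma\nu}\},\qquad
\row{DT}\le C\bar\rho .
\end{equation}

\emph{Step 2: proof of (i).} For some $r\times r$ matrix $\Gamma_3$,
\[
L-L_0=U\Gamma_3U^\top+D\Lambda V^\top+U\Gamma_1\Lambda D^\top .
\]
Moreover, $\Sigma_0[(L-L_0)-(S-S_0)]\Sigma=\Sigma-\Sigma_0=W-G$, and $\|U^\top(W-G)U\|\le C\gamma$. The matrices $U^\top\Sigma_0U$ and $U^\top\Sigma U$ have bounded inverses, so $\|\Gamma_3\|\le C(\gamma+\|D\Lambda\|)$. Hence
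\[
\|L-L_0\|\le C(\gamma+\|D\Lambda\|),\qquad\|\tilde L-\tilde L_0\|\le C(\gamma+\|BD\Lambda\|).
\]
Now (i) follows from \eqref{eq:D} and \eqref{eq:DK}.

\emph{Step 3: proof of (ii).} Let $F=\Theta V(V^\top\Theta V)^{-1}$ and $F_1=\Theta_0V_0(V^\top\Theta_0V_0)^{-1}$. These are bases of the ranges of $M$ and $M_0$, and $V^\top F=V^\top F_1=I$. Thus $M(I-VF^\top)=0$ and $(I-F_1V^\top)M_0=0$, so
\begin{equation}\label{eq:key}
(I-F_1V^\top)(M-M_0)(I-VF^\top)=0 .
\end{equation}
Substitute $M-M_0=E-G$ and use $GV=\gamma QVJ$ and $V^\top GV=\gamma J$. This gives
\[
G=\gamma QVJV^\top Q-\gamma(F_1-QV)J(F-QV)^\top+(I-F_1V^\top)E(I-VF^\top).
\]
Multiply by $B^{-1}$ on both sides and divide by $\gamma$. The first term becomes $\sgn(\tilde L)$. By (i) and \eqref{eq:theta}, both $B^{-1}(F_1-QV)$ and $B^{-1}(F-QV)$ are within $C\sqrt\delta$ of $Z_0$. The last term has norm at most $C\delta$, because $\|BV\|=1$ and $\|F\|,\|F_1\|\le C$.

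\emph{Step 4: proof of (iii).} The bound on $\row V$ follows from $V=U\Gamma_1+(DT)T^{-1}$ and \eqref{eq:D}. By \eqref{eq:syl} and \eqref{eq:D}, $\gamma\row{QD}\le C\bar\rho$. Hence $\gamma\row{QV}\le C\bar\rho$, and \eqref{eq:R} gives $\row R\le C\bar\rho$ and $\|R^\top V\|\le C\gamma$. Expanding \eqref{eq:key},
\[
M-M_0=RF^\top+F_1R^\top-F_1(R^\top V)F^\top .
\]
Since $\row F\le C\row V$, $\row{F_1}\le C\iota$, and $\gamma\iota\le\bar\rho$, we get $\|M-M_0\|_\infty\le C\bar\rho(\iota+\bar\rho/\nu)$.

Finally, $M=\Theta V(\Lambda+\Lambda H\Lambda)V^\top\Theta$ and $\row V\le\row{B^{-1}}=\sqrt\varpi$. So $\|M\|_\infty\le C\varpi\|L_0\|$, and the same argument applies to $M_0$.
\end{proof}

Lemma~\ref{lem:apriori} does not use Assumption~\ref{ass:low}. Since $\|Y-\sgn(\tilde L)\|\le1$, part (ii) shows that \eqref{eq:local} is impossible if $\|Z_0JZ_0^\top\|>1+C\sqrt\delta$. In this sense the threshold $1$ in that assumption is sharp.

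We next need the noiseless certificate
\begin{equation}\label{eq:Ystar}
X_*=QV_0JF_0^\top+F_0JV_0^\top Q-F_0JF_0^\top,\qquad
Y_*=B^{-1}X_*B^{-1}=\sgn(\tilde L_0)-Z_0JZ_0^\top .
\end{equation}
Since $Z_0^\top BV_0=0$, we have $Z_0JZ_0^\top\in\tilde\cT^\perp$. Since $\Omega_0\Theta_0=I-L_0\Theta_0$, the columns of $\Omega_0F_0$ lie in $\range U$. Hence $\Omega_0X_*\Omega_0\in\cT$.

\begin{lemma}[Identification of the rank]\label{lem:rank}
Under Assumption~\ref{ass:low}, \eqref{eq:local} holds for every $S\in\mathbb B$, and $\|Y-\sgn(\tilde L)\|\le1-\alpha/2$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$, replace $(S,W,\lambda,\gamma)$ by $(S_0+t^2(S-S_0),\,t^2W,\,t\lambda,\,t\gamma)$. The standing hypotheses remain true. Let $L_t,Y_t$ be the corresponding matrices. They are continuous in $t$, by uniqueness and \eqref{eq:coercive}. Let $\mathcal I$ be the set of $t$ for which $L_t$ satisfies \eqref{eq:local}. It is closed in $(0,1]$.

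For $t\in\mathcal I$, Lemma~\ref{lem:apriori} gives $\|\tilde L_t-\tilde L_0\|<c_1\nu$ and $\|Y_t-\sgn(\tilde L_t)\|\le1-\alpha/2$. So $p-r$ eigenvalues of $Y_t$ have modulus at most $1-\alpha/2$. Their moduli stay below one near $t$, so the rank stays at most $r$. Thus $\mathcal I$ is open.

To see that $\mathcal I$ is nonempty, we show that $Y_t\to Y_*$ as $t\downarrow0$. This is the usual small-penalty limit of the dual certificate \cite{Bach,VPF}. Inverting $\Sigma_t=\Sigma_0-t\gamma BY_tB+t^2W$ gives
\[
\tilde L_t-\tilde L_0=-t\gamma\,\mathcal K(Y_t)+O(t^2),\qquad \mathcal K(Y)=B\Omega_0B\,Y\,B\Omega_0B .
\]
The operator $\mathcal K$ is positive definite, and $\mathcal K(Y_*)\in\tilde\cT$. By Assumption~\ref{ass:low}, $Y_*\in\partial\|\tilde L_0\|_*$. Any limit point $Y_0$ of $Y_t$ also lies in $\partial\|\tilde L_0\|_*$, so $Y_0-Y_*\in\tilde\cT^\perp$. Monotonicity of the subdifferential gives $\langle Y_t-Y_*,\tilde L_t-\tilde L_0\rangle\ge0$. Dividing by $t$ and passing to the limit,
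\[
0\ge\langle Y_0-Y_*,\mathcal K(Y_0)\rangle=\langle Y_0-Y_*,\mathcal K(Y_0-Y_*)\rangle .
\]
Hence $Y_0=Y_*$. As $Y_*$ has exactly $r$ eigenvalues of modulus one, all small $t$ belong to $\mathcal I$. By connectedness, $1\in\mathcal I$.
\end{proof}

\begin{lemma}[Stability of the witness]\label{lem:stab}
Let Assumption~\ref{ass:low} hold, and let $W$ and $W'$ both satisfy the standing spectral bound. Let $(S,L)$ and $(S',L')$ be witnesses for them. Put $\Upsilon=W-W'$, $\tilde P=BVV^\top B$, $\tilde P'=BV'V'^\top B$, and $x=\|S-S'\|_F+\|L-L'\|_F$. Then
\[
\sqrt{\gamma/\nu}\;x+\gamma\|\tilde P-\tilde P'\|_F\le C\big(\|\PR\Upsilon\|_F+\|B^{-1}\Upsilon V\|_F\big).
\]
In particular, the witness is unique.
\end{lemma}

\begin{proof}
\emph{Transversality.} Let $P,P'$ be the orthogonal projectors onto $\range V$ and $\range V'$, and let $A=S-S'\in\cR$. Each column of $A$ has at most $\muR$ nonzero entries, so $\|U^\top A\|_F\le\sqrt{\muR}\,\iota\|A\|_F\le\delta\|A\|_F$. With Lemma~\ref{lem:apriori}(i), this gives $\|PA\|_F+\|AP'\|_F\le C\sqrt\delta\|A\|_F$. Since $(I-P)(L-L')(I-P')=0$,
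\[
\|\Omega-\Omega'\|_F\ge\|(I-P)A(I-P')\|_F\ge\tfrac12\|A\|_F .
\]
Hence $x\le5\|\Omega-\Omega'\|_F$.

\emph{Monotonicity.} Optimality over $\mathbb B$ gives $\langle G-G',S-S'\rangle\le0$. Also $G-G'=\Upsilon+\Sigma(\Omega-\Omega')\Sigma'$. Therefore
\[
\frac{\|\Omega-\Omega'\|_F^2}{4\kappa^2}+\gamma\langle Y-Y',\tilde L-\tilde L'\rangle\le|\langle\Upsilon,\Omega-\Omega'\rangle| .
\]
By Lemma~\ref{lem:rank}, $|z^\top Yz|\le1-\frac\alpha2\|(I-\tilde P)z\|^2$ for unit vectors $z$. Applying this to the columns of $BV'$,
\[
\langle Y-Y',\tilde L-\tilde L'\rangle\ge\|\tilde L'\|_*-\langle Y,\tilde L'\rangle\ge\tfrac\alpha2y^2,\qquad
y:=\|(I-\tilde P)BV'|\Lambda'|^{1/2}\|_F .
\]
Thus
\begin{equation}\label{eq:mono}
x^2+\gamma y^2\le C\|\PR\Upsilon\|_F\,x+C|\langle\Upsilon,L'-L\rangle| .
\end{equation}

\emph{The low-rank term.} Let $P^\perp=I-P$. We have $\|BP\|\le C$ and $P^\perp B^{-1}\tilde P=0$. Hence
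\[
\|BP^\perp V'|\Lambda'|^{1/2}\|_F\le\|BP^\perp B^{-1}\|\,y\le Cy .
\]
Write
\[
\langle\Upsilon,L'-L\rangle=\langle\Upsilon,P^\perp L'P^\perp\rangle+\langle\Upsilon P,X\rangle,\qquad
X=P(L'-L)P+2P^\perp L'P .
\]
The first term is at most $C\delta\gamma y^2$ in modulus, and is absorbed by the left side of \eqref{eq:mono}. The second is at most $C\|B^{-1}\Upsilon V\|_F\|BX\|_F$.

In case (a), $\|BX\|_F\le Cx$, because $P^\perp L'=P^\perp(L'-L)$. In case (b), $\|\Lambda'\|\le C\nu$ gives $\|BX\|_F\le C(x+\sqrt\nu\,y)$. In both cases $\|BX\|_F\le C\sqrt{\nu/\gamma}\,(x+\sqrt\gamma\,y)$. So \eqref{eq:mono} yields
\[
x+\sqrt\gamma\,y\le C\sqrt{\nu/\gamma}\,\big(\|\PR\Upsilon\|_F+\|B^{-1}\Upsilon V\|_F\big).
\]
It remains to note that $\|\tilde P-\tilde P'\|_F=\sqrt2\|(I-\tilde P)BV'\|_F\le2y/\sqrt\nu$.
\end{proof}

\section{Proof of the Witness Theorem and Its Complements}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
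Let $(S,L)$ be the witness. By Lemmas~\ref{lem:apriori} and~\ref{lem:rank}, it satisfies (a)--(c) and the second half of (d). It remains to prove the first half of (d) and to show that the witness is the only minimizer of \eqref{eq:prog}.

\emph{Step 1: reduction to a graphical lasso.} Lemma~\ref{lem:apriori}(iii), (D1), and (D3) give $\|M-M_0\|_\infty\le C\delta\lambda$. So $W_1=W-(M-M_0)$ satisfies $\|W_1\|_\infty\le C\delta\lambda$. With $M$ held fixed, define the strictly convex function
\[
\phi(S')=\tr[S'(\hat\Sigma-M)]-\log\det S'+\lambda\|S'\|_{1,\rm off}.
\]
At $S'=S$, the gradient of its smooth part is $G$. The first-order condition of the witness therefore says that $S$ minimizes $\phi$ over $\mathbb B$.

\emph{Step 2: the box is inactive.} We follow \cite{RWRY}. At $S_0+A\in\mathbb B$, the gradient of the smooth part of $\phi$ is
\[
\Theta_0A\Theta_0+\mathcal E(A),\qquad \mathcal E(A)=W_1-\Theta_0A\Theta_0A(S_0+A)^{-1}.
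\]
By \eqref{eq:theta}, $\|\mathcal E(A)\|_\infty\le C\delta\lambda$. The map $\mathcal J(A)=\PR(\Theta_0A\Theta_0)$ is invertible on $\cR$ by Assumption~\ref{ass:graph}. Consider on $\mathbb B-S_0$ the set-valued map
\[
A\mapsto\big\{-\mathcal J^{-1}\PR(\lambda Z+\mathcal E(A)):\ Z\in\partial\|S_0+A\|_{1,\rm off}\big\}.
\]
It has a closed graph and nonempty convex values, whose entries are at most $\kappa(1+C\delta)\lambda<2\kappa\lambda$ in modulus. By Kakutani's theorem it has a fixed point $A$. Then $S_0+A$ minimizes $\phi$ over $\cR$, hence over $\mathbb B$, and so equals $S$.

Thus $S$ lies in the relative interior of $\mathbb B$, and $\PR G=-\lambda\PR Z$ for a subgradient $Z$ at $S$. By Assumption~\ref{ass:graph},
\[
\|\PRp G\|_\infty\le(1-\alpha)(1+C\delta)\lambda+C\delta\lambda\le(1-\alpha/2)\lambda .
\]
So $(S,L)$ satisfies all optimality conditions of \eqref{eq:prog}.

\emph{Step 3: uniqueness.} By strict convexity of $-\log\det$, all minimizers have the same $\Omega$ and the same $G$. The strict bound on $\PRp G$ forces their sparse parts into $\cR$. If there were a second minimizer, the points near $(S,L)$ on the segment joining the two would be further witnesses. This contradicts Lemma~\ref{lem:stab}.
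\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weaker}]
Let $0\ne A\in\cR$ and $X=\Theta_0A\Theta_0$. Since $\Omega_0\Theta_0=I-L_0\Theta_0$, we have $\Omega_0X\Omega_0\in A+\cT$. So \eqref{eq:PS} applies and gives $g(X)\ge\|A\|_\infty/(\kappa\lambda)$. The second term in the maximum defining $g(X)$ is at most
\[
2\kappa^2\muR\|A\|_\infty/\gamma\le2\kappa^2\delta\|A\|_\infty/\lambda<g(X).
\]
Hence $g(X)=\|\PR X\|_\infty/\lambda$, and \eqref{eq:PS} gives Assumption~\ref{ass:graph}.

The matrix $X_*$ in \eqref{eq:Ystar} is also covered by \eqref{eq:PS}, with $A=0$. It satisfies $\|X_*\|_\infty\le C\iota^2\le C\delta\lambda/\gamma$. So $g(X_*)=1/\gamma$, while $g^\perp(X_*)\ge\|Z_0JZ_0^\top\|/\gamma$. Assumption~\ref{ass:low} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
We have $\|W\|=\delta\gamma$ and $\|W\|_\infty\le\delta\gamma\sqrt{2/p}$, so (D2) holds. Assume (a)--(c). Then $\Theta=\hat S^{-1}$ is diagonal with $\|\Theta-I\|\le C\lambda$. Also $\hat L=\hat\nu vv^\top$ for a unit vector $v$, with $\hat\nu\asymp\nu$ and $|w^\top v|\ge1/2$. By the Sherman--Morrison formula, $M=m\,\Theta vv^\top\Theta$ with $m\asymp\nu$.

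Now $G=W+I-\Theta+M_0-M$, with $M_0a=0$ and $a^\top Wa=0$. Optimality in $S$ gives $|a^\top Ga|\le\lambda$, so $|a^\top\Theta v|\le C\sqrt{\lambda/\nu}$. Optimality in $L$ gives $a^\top Gv=\gamma a^\top v$. Hence
\[
\delta\gamma/2\le|a^\top Wv|\le C\lambda+|a^\top Mv|+\gamma|a^\top v|\le C\sqrt{\lambda\nu}.\qedhere
\]
\end{proof}

\section{Proof of the Nominal Guarantee}

We use three published inequalities. In each, $t\ge1$ and the bound holds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item[(T1)] \cite[Thm.~9]{KL} Let $z_n$ be i.i.d.\ and centered with covariance $\Gamma$, and suppose $\|v^\top z_n\|_{\psi_2}\le C\|v^\top z_n\|_{L_2}$ for all $v$. With $q=(\tr\Gamma+t\|\Gamma\|)/N$,
\[
\Big\|N^{-1}\sum_nz_nz_n^\top-\Gamma\Big\|\le C\big(\sqrt{\|\Gamma\|q}+q\big).
\]
\item[(T2)] \cite{HKZ12} If $\E e^{v^\top\zeta}\le e^{C\|v\|^2}$ for all $v$, and $A$ is fixed, then $\|A^\top\zeta\|\le C(\|A\|_F+\sqrt t\|A\|)$.
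\item[(T3)] \cite[Thm.~3.3]{Pin} Let $\xi_n$ be independent centered elements of a Hilbert space with $\E\|\xi_n\|^q\le q!\,C^q$ for all $q\ge2$. Then $\|N^{-1}\sum_n\xi_n\|\le C(\sqrt{t/N}+t/N)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:nominal}]
We take $t=C\ell$ throughout, so that a union bound over $O(p^2)$ events costs at most $\eta$. Since $s^2\ge\|\Sigma^*\|$, we have $\Sigma_0\preceq\Sigma^*\preceq2\Sigma_0$ and $s^2\ge1/\kappa$. Also
\[
\mu_0:=\E u=\det(I+\Sigma^*/s^2)^{-1/2}\ge e^{-1/2},\qquad \E\hat m=\mu_0\,(1,\ 0,\ \Sigma_0).
\]
Let $\mathbf X$ be the $N\times p$ data matrix, and let $\omega_i=\Omega_0e_i$.

\emph{Step 1: fixed directions.} The vectors $\sqrt{u_n}x_n$ and $u_nx_n$ are symmetric, and their linear forms are dominated by those of $x_n$. The first has covariance $\mu_0\Sigma_0\succeq I/C$. Fix $A$ with $\|A\|\le C$ and $(\|A\|_F^2+t)/N$ small. Apply (T1) to $A^\top\sqrt{u_n}x_n$ and to $A^\top x_n$, (T2) to $\sqrt N\hat m_1$, and Hoeffding's inequality to $\hat m_0$. This gives $\hat m_0\ge1/2$, $\|\mathbf XA\|\le C\sqrt N$, and
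\[
\|A^\top\hat m_1\|+\|A^\top WA\|\le C\sqrt{(\|A\|_F^2+t)/N}.
\]
Take $A=[e_i,e_j,\omega_i]$ and $A=[B^{-1},e_i,\omega_i]$. By \eqref{eq:N} and $\lambda\le\gamma\le C\delta$, we obtain for all $i$
\begin{equation}\label{eq:conc}
\begin{gathered}
\|W\|_\infty+|\omega_i^\top We_i|+|\omega_i^\top\hat m_1|\le C\delta\lambda,\qquad
\|\mathbf XB^{-1}\|+\|\mathbf Xe_i\|\le C\sqrt N,\\
\|B^{-1}WB^{-1}\|+\|B^{-1}We_i\|+\|B^{-1}W\omega_i\|\le C\delta\gamma .
\end{gathered}
\end{equation}

\emph{Step 2: removing variable $i$.} The weights depend on all coordinates, so deleting a row and a column of $W$ does not remove the dependence on variable $i$. We average it out instead. Let $\E_i$ be expectation conditional on all columns of $\mathbf X$ except the $i$th. For a vector or a symmetric matrix, let a superscript $\circ$ mean that coordinate $i$, or row and column $i$, is set to zero. Put
\[
\hat m^\circ=(\hat m_0,\hat m_1^\circ,\hat m_2^\circ),\qquad W^{(i)}=\mathcal C(\E_i\hat m^\circ)-\Sigma_0^\circ .
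\]
Then $W^{(i)}$ is a function of the other columns. We claim that
\begin{equation}\label{eq:loo}
\|W^\circ-W^{(i)}\|_F\le C\delta\lambda .
\end{equation}
For $s=\infty$ the left side vanishes. For $s<\infty$, let $|m|_s=s^2|m_0|+s\|m_1\|+\|m_2\|_F$. On the set where $m_0\ge1/4$, $\|m_1\|\le s$, and $\|m_2\|_F\le s^2$, differentiation of \eqref{eq:MT} gives
\begin{equation}\label{eq:lip}
\|\mathcal C(m)-\mathcal C(m')\|_F\le C|m-m'|_s .
\end{equation}
The last two constraints always hold here, since $u(x)\|x\|\le s$ and $u(x)\|x\|^2\le s^2$. From $u(x)=u(x^\circ)e^{-x_i^2/(2s^2)}$ we get
\[
|u-\E_iu|\le u(x^\circ)\,(x_i^2+\E_ix_i^2)/(2s^2).
\]
So $\hat m^\circ-\E_i\hat m^\circ$ is an average of i.i.d.\ centered terms whose $|\cdot|_s$ norm is at most $\frac32(x_i^2+\E_ix_i^2)$. This variable has $q$th moment at most $q!\,C^q$. Applying (T3) to each of the three scaled components gives $|\hat m^\circ-\E_i\hat m^\circ|_s\le C\delta\lambda$. In particular $\E_i\hat m_0\ge1/4$, and \eqref{eq:loo} follows from \eqref{eq:lip}.

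With $w_i=We_i$, we have
\begin{equation}\label{eq:ups}
\Upsilon:=W-W^{(i)}=e_iw_i^\top+w_ie_i^\top-W_{ii}e_ie_i^\top+(W^\circ-W^{(i)}).
\end{equation}
Hence $\|B^{-1}W^{(i)}B^{-1}\|\le C\delta\gamma$, and Appendix~\ref{app:tools} applies to both $W$ and $W^{(i)}$, with $C\delta$ in place of $\delta$. Let $V^{(i)}$ be the basis belonging to the witness for $W^{(i)}$. Set $V^{(i)}=0$ if $W^{(i)}$ violates this spectral bound. Then $V^{(i)}$ also depends only on the other columns.

\emph{Step 3: a conditionally centered row.} Let $\zeta_n=u_n\,\omega_i^\top x_n$. The product of $u$ and the data density is proportional to $e^{-x^\top\Omega_0x/2}$, and
\[
\int\omega_i^\top x\;e^{-x^\top\Omega_0x/2}\,dx_i=0 .
\]
Hence $\E_i\zeta_n=0$. Moreover $|\zeta_n|\le|e_i^\top\Omega^*x_n|+1/s$, and $e_i^\top\Omega^*x_n$ is Gaussian with variance at most $\kappa$ and independent of the other columns. So the $\zeta_n$ are conditionally independent, centered, and sub-Gaussian.

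Let $V_1$ be $V^{(i)}$ with row $i$ set to zero. Then $\omega_i^\top\Sigma_0V_1=0$, and so
\[
\omega_i^\top WV^{(i)}=\frac{\zeta^\top\mathbf XV_1}{N\hat m_0}
-\frac{(\omega_i^\top\hat m_1)\,\hat m_1^\top V_1}{\hat m_0^2}
+(\omega_i^\top We_i)\,e_i^\top V^{(i)} .
\]
The matrix $\mathbf XV_1$ has $r$ columns and does not involve column $i$ of $\mathbf X$. By \eqref{eq:conc}, $\|\mathbf XV_1\|\le C\sqrt N$, and hence $\|\hat m_1^\top V_1\|\le C$. Applying (T2) conditionally to the first term, and \eqref{eq:conc} to the other two,
\begin{equation}\label{eq:centered}
\|\omega_i^\top WV^{(i)}\|\le C\sqrt{(r+\ell)/N}+C\delta\lambda\le C\delta\sqrt{\lambda\gamma}.
\end{equation}

\emph{Step 4: the bound on $\rho$.} This step is deterministic. Lemma~\ref{lem:apriori}(iii) gives $\gamma\row V\le C\bar\rho$. By \eqref{eq:conc}, \eqref{eq:loo}, and \eqref{eq:ups},
\[
\|\PR\Upsilon\|_F\le C\sqrt{\muR}\,\lambda\le C\bar\rho,\qquad
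\|B^{-1}\Upsilon V\|_F\le\rho+C\delta\gamma\row V+C\delta\lambda\le C\bar\rho .
\]
Lemma~\ref{lem:stab} then gives $\|\tilde P-\tilde P^{(i)}\|\le C\bar\rho/\gamma$. With $b_i=B^{-1}W\omega_i$,
\[
\|\omega_i^\top WV\|=\|\tilde Pb_i\|\le\|\tilde P^{(i)}b_i\|+C\|b_i\|\bar\rho/\gamma\le C\delta\sqrt{\lambda\gamma}+C\delta\bar\rho .
\]
Finally, $WV=\Theta_0(\Omega_0WV+L_0WV)$, and $\row{L_0WV}\le C\iota\|U^\top WV\|\le C\delta\gamma\iota$. Therefore
\[
\rho\le C\delta\sqrt{\lambda\gamma}+C\delta\bar\rho\le C\delta\sqrt{\lambda\gamma}+C\delta\rho ,
\]
so $\rho\le C\delta\sqrt{\lambda\gamma}$. Conditions (D1)--(D3) now hold with $C\delta\le\delta_0$ in place of $\delta$, and Theorem~\ref{thm:main} applies.

\emph{Step 5: outliers.} Replacing $\epsilon N$ observations changes $\hat m$ by at most $C\epsilon s^2\le C\delta\lambda$ in $|\cdot|_s$. By \eqref{eq:lip}, it changes $W$ by at most $C\delta\lambda$ in Frobenius norm. Keep the matrices $W^{(i)}$ of the clean sample. All bounds on $W$ in \eqref{eq:conc}, \eqref{eq:loo}, and \eqref{eq:centered} remain true, and Step~4 uses nothing else.
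\end{proof}

\section{Proofs for the Common Class and the Limits}
\label{app:lower}

\begin{proof}[Proof of \eqref{eq:Zbound}]
Since $F_0^\top V_0=I$ and $V_0^\top QV_0=I$, we have $Z_0^\top Z_0=F_0^\top Q^{-1}F_0-I$. Next,
\[
F_0^\top Q^{-1}F_0\preceq F_0^\top F_0\preceq\|\Theta_0\|(V_0^\top\Theta_0V_0)^{-1}\preceq\|\Theta_0\|\|S_0\|(V_0^\top V_0)^{-1}.
\]
Finally, $\|(V_0^\top V_0)^{-1}\|=\|U^\top QU\|=1+\tau\|KU\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
Let $\sigma=1+s^{-2}\in[1,2]$. Then $\rs{S_0/\sigma-I}\le1/20$, so $\rs{\sigma\Theta_0-I}\le1/19$. It follows that
\[
\|\sigma^2\Theta_0A\Theta_0-A\|_\infty\le(2/19+1/361)\|A\|_\infty\le\|A\|_\infty/9 .
\]
This gives Assumption~\ref{ass:graph}, even with $1-\alpha=1/8$. The right side of \eqref{eq:Zbound} is at most $\frac{21}{19}\cdot\frac32-1<\frac23$, which gives Assumption~\ref{ass:low}.

In each row of $\Theta_0+tQ$, the diagonal entry exceeds the sum of the other absolute entries by at least $18/(19\sigma)$. Looking at a largest coordinate of $v$ gives $\|(\Theta_0+tQ)v\|_\infty\ge\frac{18}{19\sigma}\|v\|_\infty$. This is the resolvent bound in Assumption~\ref{ass:reg}(b). The remaining bounds are immediate from (F1)--(F3).
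\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
On the class, $\tr\Sigma^*\le2p$. The tuning \eqref{eq:tune} satisfies (D1) with $\delta=\sqrt c$, and $2\kappa\lambda<\beta_{\min}$. Since $k\le p$,
\[
\frac k{\gamma^2}\le\frac{Ck}{\nu_{\min}^2}+\frac{C\mu^2r^2}{k\theta^2},\qquad
\frac r{\lambda\gamma}\le\frac k{\gamma^2}+\frac{r^2}{k\lambda^2}.
\]
As $\mu\ge1$ on any nonempty class, \eqref{eq:Nclass} implies \eqref{eq:N}. Apply Theorem~\ref{thm:nominal}.
\end{proof}

We also check the inclusion stated after Corollary~\ref{cor:class}. The guarantees of \cite{PS} are for pairs with $\rs{S^*-L^*-I}\le1/200$, under the condition $(d+1)^2\mu r\le p/1024$. Projecting onto $\cR$ gives $\rs{S^*-I}\le1/200+\|L^*\|/1024$. Also $\|L^*\|\le1/200+\rs{S^*-I}$. So both norms are below $1/20$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build smooth hypotheses, and then adapt the testing arguments of \cite[Thms.~4 and~5]{PS}. Write $\nu=\nu_{\min}$ and $\beta=\beta_{\min}$.

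\emph{A smooth orthonormal system.} Let $h=\lceil10\sqrt{1+\tau}\rceil$ and $m=\lfloor(p-1)/h\rfloor\ge2r$. Then $p\le\frac32mh$, and $k\le Cm$ by \eqref{eq:kdiff}. Let $f(t)=\sin^2(\pi t/h)$ on $[0,h]$ and $f=0$ elsewhere. Put $a=\sqrt{8/(3h)}$ and
\[
\Phi_{ij}=a\,f(i-1-(j-1)h),\qquad i\le p,\ j\le m .
\]
The columns of $\Phi$ have disjoint supports and unit norm.

The derivative of $f$ is Lipschitz with constant $2\pi^2/h^2$, and the formula for $\Phi_{ij}$ vanishes at $i\in\{0,1,p,p+1\}$. So every entry of $\tau K^\top K\Phi$ has modulus at most $2\pi^2\tau a/h^2\le a/5$. This matrix has at most $2$ nonzero entries in each row and $h+1$ in each column. Hence
\[
\|\tau K^\top K\Phi\|^2\le2(h+1)a^2/25\le1/4,\qquad \rs\Phi,\ \rs{Q\Phi}\le7a/5 .
\]
Consequently $U=\Phi O$ satisfies (F3) whenever $O\in\R^{m\times r}$ is orthonormal with $\row O^2\le4r/m$. Indeed, $\iota^2\le(7a/5)^2\cdot4r/m\le32r/p$.

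Let $m_1=\lceil m/2\rceil$. For $z\in\{\pm1\}^{m_1}$, take $(z,0)/\sqrt{m_1}$ as the first column of $O$. For the other $r-1$ columns take the normalized indicators of disjoint sets of $\lfloor m/(2r)\rfloor\ge m/(4r)$ of the remaining coordinates. Write $\Phi O=[w_z,U_1]$, and put
\[
L_{z,\pm}=\nu\,(U_1U_1^\top\pm w_zw_z^\top).
\]
Then $(I,L_{z,\pm})\in\mathcal F_B$, and the two signs give different inertias.

\emph{Inertia.} Taking $\Psi$ equal to the nominal law, we may assume that the samples are clean. Let $P_\pm$ be the law of the sample under $(I,L_{z,\pm})$ with $z$ uniform. Let $P_0$ be its law under the precision matrix $I-\nu U_1U_1^\top$. Since $w_z\perp U_1$, the covariance under $(I,L_{z,\pm})$ differs from that under $P_0$ by $b_\pm w_zw_z^\top$, with $|b_\pm|\le8\nu/7$. For independent $z,z'$, Gaussian integration gives
\[
1+\chi^2(P_\pm\|P_0)=\E\big(1-b_\pm^2\langle w_z,w_{z'}\rangle^2\big)^{-N/2}
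\le\E e^{Nb_\pm^2\langle w_z,w_{z'}\rangle^2}\le(1-2Nb_\pm^2/m_1)^{-1/2}
\]
whenever $2Nb_\pm^2<m_1$. The last step holds because $\langle w_z,w_{z'}\rangle$ is an average of $m_1$ independent signs. If $N\nu^2/m$ is below a small absolute constant, then ${\rm TV}(P_+,P_-)\le1/2$. Some hypothesis is then misidentified with probability at least $1/4$. Hence $N\ge k/(C\nu^2)$.

\emph{Graph.} Fix one $L_{z,+}$, and let $S=I+\beta(e_ie_j^\top+e_je_i^\top)$ for $i<j$. These $\binom p2$ pairs belong to $\mathcal F_B$ and have distinct graphs. On the class, all precision matrices have spectrum in $[0.7,1.3]$. So the one-sample Kullback--Leibler divergence is at most $C\|\Omega-\Omega'\|_F^2$, which is $O(\beta^2)$ here. By Fano's inequality, the maximal error probability is at least
\[
1-\frac{CN\beta^2+\log2}{\log\binom p2}.
\]
Since $p\ge21$, this forces $N\ge\log p/(C\beta^2)$.

\emph{Contamination.} By Pinsker's inequality, the above families contain two laws with different graphs at total variation distance at most $C\beta$, and two with different inertias at distance at most $C\nu$. Two laws at distance at most $\epsilon/(1-\epsilon)$ have a common $\epsilon$-contamination \cite[Thm.~5.1 and its proof]{CGR}. Under it, no estimator can be correct for both with probability $9/10$. Hence $\epsilon\le C\min\{\beta,\nu\}$.
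\end{proof}

\section{Proof of the Robustness Result}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
\emph{Feasibility.} Fix $A\in\mathcal A$ and first take clean data. Symmetrization and the contraction inequality for the $1$-Lipschitz function $\cos(\cdot)-1$ give
\[
\E\sup_{\|y\|\le1}\Big|\frac1N\sum_n\cos(y^\top A^\top x_n)-e^{-y^\top A^\top\Sigma^*Ay/2}\Big|
\le4\,\E\Big\|\frac1N\sum_nA^\top x_n\Big\|\le\frac{C\|A\|_F}{\sqrt N}.
\]
By the bounded differences inequality, with probability at least $1-\eta/2$ each of these suprema exceeds its mean by at most $C\sqrt{\ell/N}$. Replacing $\epsilon N$ points changes each average by at most $2\epsilon$. Under Huber contamination, the fraction of replaced points is at most $\epsilon+\sqrt{\ell/N}$ with probability at least $1-\eta/2$. So $\Sigma^*$ satisfies \eqref{eq:cf} with probability at least $1-\eta$.

\emph{Noise levels.} On this event, every feasible $\hat\Sigma$ satisfies $|e^{-v^\top\hat\Sigma v/2}-e^{-v^\top\Sigma^*v/2}|\le2t_A$ for $v=Ay$ with $\|y\|\le1$. Since $v^\top\Sigma^*v\le3$ and $t_A$ is small, taking logarithms gives $\|A^\top WA\|\le Ct_A$. With \eqref{eq:rho},
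\[
\|W\|_\infty\le C\big(\epsilon+\sqrt{\ell/N}\big),\qquad
\|B^{-1}WB^{-1}\|+\rho\le C\big(\epsilon+\sqrt{(k+\ell)/N}\big).
\]
As in the proof of Corollary~\ref{cor:class}, (D1) and (D2) hold with $\delta=\sqrt c$.

\emph{Condition (D3).} If $2\varpi\nu_{\min}\le\delta\lambda$, then (D3) holds through its second term. Otherwise \eqref{eq:tune} gives $1/\gamma\le C(\varpi+\mu r/p)/\lambda$. Since $k/p\le\varpi\le1$,
\[
\frac{k\mu r}p\le\frac{\mu^2r^2}k+\frac{k^3}{p^2}\le\frac{\mu^2r^2}k+k\varpi,
\qquad\text{and so}\qquad
\frac k{\lambda\gamma}\le C\,\frac{k\varpi+\mu^2r^2/k}{\theta^2}.
\]
The assumed bounds on $N$ and $\epsilon$ then give $\rho\le\delta\sqrt{\lambda\gamma}$, and (D3) holds through its first term. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:class} with $s=\infty$.
\end{proof}

\end{document}
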